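# Varying coefficient models with interval censored data: the cost of recording only the bracketing interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval censored response is usually stored as its bracket, the interval between successive inspections that contains it. We show that this reduction changes the minimax rate. The response is bounded, and each subject has a bounded number of inspections. These are independent of response and covariates, and their unknown intensity is bounded away from zero and infinity. If all inspection times are kept, P-splines applied to synthetic responses estimate $s$-smooth varying coefficients at the uncensored rate $n^{-s/(2s+1)}$, under standard design conditions. If only brackets are kept and three inspections are allowed, the minimax rate is, up to logarithmic factors, the slower of $n^{-s/(2s+1)}$ and $n^{-1/4}$. The exponent $1/4$ becomes $1/3$ when successive inspection times have a bounded joint intensity. The upper bounds for brackets use a new data transformation, and assume that the conditional law of the response is bounded by a multiple of its marginal law. Without covariates, the loss already occurs with two inspections: the minimax exponent for the mean drops from $1/2$ to $1/4$, and Turnbull's estimator of the distribution function is not minimax rate optimal when both times are available.

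**keywords:** Interval censoring, Minimax rate, P-splines, Synthetic data, Varying coefficient model

## 1 Introduction

A varying coefficient model (VCM, [9]) lets each coefficient of a linear regression depend smoothly on a covariate. With complete responses, the coefficient functions can be estimated at a one-dimensional rate, for instance by P-splines [5]. With right censored responses, one can first construct synthetic responses with the correct conditional mean and then smooth them. This idea was developed in [2], [12] and [6]. It was brought to the VCM by Yang, El Ghouch and Van Keilegom [26] and by Hendrickx, Janssen and Verhasselt [10]. The latter paper closes by asking for suitable transformations when the response is interval censored.

Under interval censoring, a subject is inspected a few times, and one learns between which inspections the event occurred. We call that interval the *bracket*. The other inspection times do not enter the likelihood for the response distribution (see [11]). They are commonly discarded, and the two forms of the data are treated as equivalent, as in [1]. Turnbull's maximum likelihood estimator [23] uses brackets only, and its mean is asymptotically efficient for two inspections under smoothness conditions [7]. Minimax rates for the mean under a known inspection law are characterized in [15]. For regression, [16] treats a linear model with independent errors, the transformations of [27] involve the density of the inspection times, and those of [1] require an estimate of the conditional survival function.

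We answer the question of [10] for a bounded response and a bounded number of independent inspections, whose unknown intensity is bounded above and below but need not be smooth. The answer depends on what has been recorded. With all inspection times, a simple transformation gives the uncensored rate. With brackets alone, no estimator has a worst-case rate better than $n^{-1/4}$, up to a logarithmic factor. This holds for the intercept with two inspections and for every coefficient with three. Under a domination condition on the conditional law of the response, a second transformation attains the resulting minimax exponent.

To our knowledge, this loss has not been observed before. Its closest relatives are the unattainable information bounds of Ritov and Bickel [17] and the examples of Robins and Ritov [18], where likelihood methods fail because they ignore a known, covariate dependent selection probability. Our lower bound needs no covariates, and the inspection law is unknown for both forms of the data.

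Sections 2 and 3 set out the model and the P-spline estimator. The transformations are constructed in Section 4 and the results are stated in Section 5. Section 6 lists open problems. The assumptions and all proofs are collected in the Appendix.

## 2 Model description

Let $Y\in(0,1]$ be the response, with distribution function $F$ and mean $\mu$. We write $F(I)$ for the mass of an interval $I$. An unbounded event time can be replaced by its minimum with the end of the study. The covariates are $\mathbf W=(\mathbf U,\mathbf X)\in[0,1]^d\times[-1,1]^d$, with $X_1\equiv1$, and

$$E(Y\mid \mathbf W)=\beta_1(U_1)X_1+\dots+\beta_d(U_d)X_d. \tag{2.1}$$

Inspections take place at times $0<T_1<\dots<T_J<1$, where $J\le K$ may be random, as in the mixed case model [19]. The vector $\mathbf T=(T_1,\dots,T_J)$ is independent of $(Y,\mathbf W)$ and has unknown law $G$. Put $T_0=0$ and $T_{J+1}=1$. The bracket $I=(L,R]$ is the interval $(T_j,T_{j+1}]$ that contains $Y$. For $n$ independent subjects we observe either

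- *complete records* $(\mathbf W_i,\mathbf T_i,I_i)$, or
- *brackets* $(\mathbf W_i,I_i)$.

For $0<c\le1$, let $\mathcal G=\mathcal G(K,c)$ be the set of laws $G$ whose intensity $g$, defined by $E\,\#\{j:T_j\in A\}=\int_Ag$ for $A\subset(0,1)$, exists and satisfies $c\le g\le1/c$. Let $\mathcal G_b=\mathcal G_b(K,c)$ be the subset on which the measure $A\mapsto E\,\#\{1\le j<J:(T_j,T_{j+1})\in A\}$ also has a Lebesgue density bounded by $1/c$.

Define a measure $\nu$ on intervals by $\int\phi\,d\nu=E\sum_{j=0}^J\phi((T_j,T_{j+1}])$. Its total mass is at most $K+1$. By independence,

$$E\,\phi(I,Y,\mathbf W)=\int E\{\phi(A,Y,\mathbf W)1_{\{Y\in A\}}\}\,\nu(dA). \tag{2.2}$$

Thus the bracket has $\nu$-density $I\mapsto F(I)$. Given $I=A$, the pair $(Y,\mathbf W)$ has its original law conditioned on $Y\in A$.

## 3 P-spline estimator

Each $\beta_p$ is approximated by a combination of $m$ normalized B-splines $B_1,\dots,B_m$ of degree $q$ with equidistant knots. Let $\mathbf Z_i\in\mathbb R^{dm}$ have entries $X_{ip}B_l(U_{ip})$. Let $\mathbf Q_{\boldsymbol\lambda}$ be block diagonal with blocks $\lambda_p\mathbf D'\mathbf D$, where $\mathbf D$ is a difference matrix of fixed order and $\lambda_p\ge0$. For synthetic responses $Y_i^*$, put

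$$\hat{\boldsymbol\alpha}=\Big(\sum_{i=1}^n\mathbf Z_i\mathbf Z_i'+\mathbf Q_{\boldsymbol\lambda}\Big)^{-1}\sum_{i=1}^n\mathbf Z_iY_i^*,\qquad \hat\beta_p=\sum_{l=1}^m\hat\alpha_{pl}B_l. \tag{3.1}$$

We set $\hat{\boldsymbol\alpha}=0$ if the inverse does not exist. This is the smoother used in [10]. We write $\hat{\boldsymbol\beta}^{(1)}$ and $\hat{\boldsymbol\beta}^{(2)}$ for the estimators obtained from the two transformations below.

## 4 Data transformation approaches

If $g$ were known and all times were recorded, one could use

$$Y^0=\sum_{j=1}^J\frac{1_{\{T_j<Y\}}}{g(T_j)}\in[0,K/c], \tag{4.1}$$

which satisfies $E(Y^0\mid Y,\mathbf W)=Y$. Inverse density weighting of this kind is well known ([27], [14]).

### 4.1 Transformation method 1: complete records

Divide $(0,1]$ into $N=\lceil n^{1/2}\rceil$ equal bins. Let $n(t)$ be the number of inspections, over all subjects, in the bin that contains $t$. Define

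$$Y^*_{1i}=\sum_{j=1}^{J_i}\frac{n}{N\,n(T_{ij})}\,1_{\{T_{ij}\le L_i\}}. \tag{4.2}$$

Note that $T_{ij}\le L_i$ if and only if $T_{ij}<Y_i$. The use of raw counts in place of a smoothed density is close to the use of spacings in [14].

We also define an estimator $\tilde F$ of $F$. On each of $\lceil n^{1/3}\rceil$ equal bins, it is the proportion of the inspections in that bin at which the event had already occurred, and it is zero on empty bins.

### 4.2 Transformation method 2: brackets

The counts in (4.2) are now unavailable. By (2.2), a function $\psi$ of the bracket preserves the conditional mean if $\int\psi(I)1_{\{y\in I\}}\,d\nu=y$ for all $y$. Moreover, $\nu$ is the law of the bracket divided by $F(I)$ wherever $F(I)>0$. For $\boldsymbol\psi\in\mathbb R^n$ and a distribution function $H$ with all $H(I_i)>0$, this suggests the criterion

$$\Gamma(\boldsymbol\psi;H)=\int\Big|\frac1n\sum_{i=1}^n\frac{\psi_i1_{\{y\in I_i\}}}{H(I_i)}-y\Big|\,dH(y). \tag{4.3}$$

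Let $\hat F$ be Turnbull's estimator, that is, a maximizer of $\prod_iH(I_i)$ over distributions on $(0,1]$. We take it to be supported on $R_1,\dots,R_n$. Define

$$(Y^*_{21},\dots,Y^*_{2n})\in\arg\min\{\Gamma(\boldsymbol\psi;\hat F):\boldsymbol\psi\in[0,K/c]^n\}, \tag{4.4}$$

where ties are broken by a measurable rule that uses only $I_1,\dots,I_n$. Since $\hat F$ is discrete, (4.4) is a linear program. It involves no covariates and no bandwidth, but it uses the bound $K/c$. The construction resembles the balancing weights of [28].

## 5 Asymptotic behavior

Assumptions A–C are stated in the Appendix. Assumption A contains the usual design conditions and requires each $\beta_p$ to be Hölder smooth of order $s>0$. Assumption B fixes the order of the tuning parameters. Assumption C bounds the conditional law of $Y$ by a constant multiple of its marginal law. All $O_p$ statements are uniform over the distributions allowed.

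**Definition 1.** *A sequence $r_n$ is a lower bound for an estimation problem if, for some $a>0$,*
$$\liminf_{n\to\infty}\ \inf\ \sup\ P(\text{error}\ge ar_n)>0.$$
*The infimum is over all estimators and the supremum is over the stated class. The error is measured by absolute value for $\mu$, in $L_1[0,1]$ for $F$, and in $L_2[0,1]$ for $\beta_p$.*

**Theorem 1.** *Suppose that $G\in\mathcal G$ and that complete records are observed. Then*
$$n^{-1}\sum_iY^*_{1i}-\mu=O_p(n^{-1/2}),\qquad\|\tilde F-F\|_{L_1}=O_p(n^{-1/3}).$$
*Under (2.1) and Assumptions A and B,*
$$\|\hat{\boldsymbol\beta}^{(1)}-\boldsymbol\beta\|_{L_2}=O_p(n^{-s/(2s+1)}).$$

**Theorem 2.** *Suppose that brackets are observed. Let $\delta_n=n^{-1/4}$ for the class $\mathcal G$, and $\delta_n=n^{-1/3}(\log n)^{1/2}$ for the class $\mathcal G_b$. Then $\|\hat F-F\|_{L_1}=O_p(\delta_n)$. Under (2.1) and Assumptions A, B and C,*
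$$\|\hat{\boldsymbol\beta}^{(2)}-\boldsymbol\beta\|_{L_2}=O_p(n^{-s/(2s+1)}+\delta_n).$$

The main result is that the exponents in $\delta_n$ cannot be improved, even for the mean.

**Theorem 3.** *There is a numerical constant $c_0>0$ such that, for $c\le c_0$, the following are lower bounds for estimating $\mu$, and hence $F$, from $I_1,\dots,I_n$.*

1. *$n^{-1/4}(\log n)^{-3/2}$, over all $F$ and all $G\in\mathcal G(2,c)$ with exactly two inspections per subject.*
2. *$n^{-1/4-\delta}$, for every $\delta>0$, over all $F$ with a density bounded by $3$ and all $G\in\mathcal G(3,c)$.*
3. *$n^{-1/3}(\log n)^{-1}$, over all $F$ and all $G\in\mathcal G_b(2,c)$.*

**Theorem 4.** *Fix an index $p$ and a covariate law satisfying A.1 and A.2. Let $c$ be below a numerical constant, and let $K\ge2$ if $p=1$ and $K\ge3$ if $p\ge2$. Consider all conditional laws of $Y$ satisfying (2.1), A.3 and C. For estimating $\beta_p$ from brackets,*
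$$n^{-s/(2s+1)}+n^{-1/4}(\log n)^{-3/2}\qquad\text{and}\qquad n^{-s/(2s+1)}+n^{-1/3}(\log n)^{-1}$$
*are lower bounds over $\mathcal G$ and $\mathcal G_b$, respectively. For complete records, $n^{-s/(2s+1)}$ is a lower bound over either class.*

*If one more inspection is allowed, then $n^{-1/4-\delta}$ is a lower bound for brackets over $\mathcal G$, for every $\delta>0$, even when the conditional densities of $Y$ are bounded by $7$.*

Under the conditions of Theorem 4, the minimax rate for $\beta_p$ is therefore $n^{-\kappa}$, up to logarithmic factors, with the following exponents.

| Data | Inspection laws | $\kappa$ |
|---|---|---|
| Complete records | $\mathcal G$ or $\mathcal G_b$ | $s/(2s+1)$ |
| Brackets | $\mathcal G_b$ | $\min\{s/(2s+1),\,1/3\}$ |
| Brackets | $\mathcal G$ | $\min\{s/(2s+1),\,1/4\}$ |

**Remark 1.** *Turnbull's estimator is the same for both forms of the data. By Theorem 3, its worst-case $L_1$-rate with two inspections is no better than $n^{-1/4}(\log n)^{-3/2}$, whereas the histogram $\tilde F$ achieves $n^{-1/3}$. The same lower bound applies to every procedure that depends on the data only through the likelihood $H\mapsto\prod_iH(I_i)$ and does not use $G$.*

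**Remark 2.** *One extra number per subject removes the loss. Select one of the subject's inspection times at random and store it with the bracket. The status at that time can be read from the bracket, and the selected times have a law in $\mathcal G(1,c/K)$. Theorem 1 then applies.*

**Remark 3.** *The least favorable laws change with $n$ and are rough, so there is no conflict with the efficiency theorem of [7]. Informally, the exponent $1/4$ arises as follows. A bump in $F$ of height and width $\eta$ can be hidden from the brackets $(0,T]$ and $(T,1]$. The price is a change of order $\eta^2$ in the probability that a given time lies between two close inspections. Only the short brackets can reveal this change. If they have length $\eta^2$, about $n\eta^4$ of them are seen at each location, which is too few once $\eta$ is somewhat below $n^{-1/4}$.*

## 6 Summary and further research

For the inspection classes considered here, a data transformation followed by P-spline smoothing attains the minimax exponent for both forms of interval censored data. For smooth coefficient functions the two exponents differ, so there is a statistical reason to keep inspection times that do not enter the likelihood.

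Several questions remain. Our upper and lower bounds for brackets differ by powers of $\log n$. We do not know whether Assumption C can be dropped from Theorem 2, or whether two inspections suffice in Part 2 of Theorem 3. We have not studied limit distributions, covariate dependent inspections or the finite sample behavior of (4.4).

## 7 Appendix

### 7.1 Definitions and properties

**Assumption A.**

1. Each $U_p$ has a density on $[0,1]$ with values in $[1/C_1,C_1]$.
2. The eigenvalues of $E(\mathbf X\mathbf X'\mid\mathbf U)$ lie in $[1/C_1,C_1]$ almost surely.
3. With $s_0=\lceil s\rceil-1$, the derivatives of each $\beta_p$ of orders $0,\dots,s_0$ are bounded by $C_2\ge1$, and $|\beta_p^{(s_0)}(u)-\beta_p^{(s_0)}(v)|\le C_2|u-v|^{s-s_0}$.

**Assumption B.** The degree $q\ge s-1$ is fixed, $m\asymp n^{1/(2s+1)}$, and $\max_p\lambda_p\lesssim n^{s/(2s+1)}$.

**Assumption C.** $P(Y\in A\mid\mathbf W)\le C_3P(Y\in A)$ for all Borel sets $A$, where $C_3\ge3$.

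Assumption C holds, for example, if the conditional densities are bounded above and below on a common support. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed constants of the model and the estimator. We put $\|\boldsymbol\beta\|_{L_2}^2=\sum_p\|\beta_p\|_{L_2}^2$, and use the following known facts.

**Property 1** ([4], [20]). *The B-splines are nonnegative, sum to one, and satisfy $\|\sum_l\alpha_lB_l\|_{L_2}^2\asymp m^{-1}\sum_l\alpha_l^2$. Under A.3 and B, each $\beta_p$ is within $O(m^{-s})$ of their span in supremum norm.*

**Property 2** ([21], Theorem 1.1). *Consider $n$ independent positive semidefinite $k\times k$ matrices with mean the identity and norm at most $b$. Their average has smallest eigenvalue at least $1/2$, except with probability at most $ke^{-n/(8b)}$.*

**Property 3** ([25], Theorem 1). *Let $\mathcal N(u)$ be the Hellinger bracketing number of a class of densities that contains the true density. There are universal constants $a_1,a_2,a_3>0$ such that, if*
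$$\int_0^{2\delta}\{\log\mathcal N(a_1u)\}^{1/2}du\le a_2n^{1/2}\delta^2,$$
*then the maximum likelihood estimator is within Hellinger distance $\delta$ of the truth, except with probability at most $4e^{-a_3n\delta^2}$.*

**Property 4** (see [13], [3]). *Let $S$ be continuous on $[-1,1]$, at uniform distance $E_k(S)$ from the polynomials of degree at most $k$. There are probability measures $\Pi_+$ and $\Pi_-$ on $[-1,1]$ with equal moments up to order $k$ and $\int S\,d\Pi_+-\int S\,d\Pi_-=2E_k(S)$. For $S(\xi)=|\xi|$, Bernstein's theorem gives $E_k(S)\asymp1/k$.*

**Property 5** ([22], Section 2.7.4). *Suppose that two priors, indexed by $h=0,1$, give laws of the data at total variation distance at most $1/2$. Let $\Delta=|\mu^0-\mu^1|$, and suppose that $|\mu-\mu^h|\le\Delta/4$ with probability tending to one under prior $h$. Then $\Delta$ is a lower bound for estimating $\mu$, also among randomized estimators.*

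### 7.2 Proof of Theorem 1

The first lemma separates smoothing from censoring.

**Lemma 1.** *Let (2.1) and Assumptions A and B hold. Suppose that the $Y_i^*$ are bounded by a constant, and that the pairs $(\mathbf W_i,Y_i^*)$ are independent given a $\sigma$-field $\mathcal A$. Put*
$$b_n=\sup_f\Big|\frac1n\sum_iE\{f(\mathbf W_i)Y_i^*\mid\mathcal A\}-E\{f(\mathbf W)Y\}\Big|,$$
*where the supremum is over $f(\mathbf W)=\mathbf Z'\boldsymbol\alpha$ with $Ef^2(\mathbf W)\le1$. Then*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L_2}=O_p(n^{-s/(2s+1)}+b_n).$$

*Proof of Lemma 1.* Let $\Sigma=E\mathbf Z\mathbf Z'$, $\Sigma_n=n^{-1}\sum_i\mathbf Z_i\mathbf Z_i'$ and $\|v\|_*^2=v'\Sigma^{-1}v$. By A.1, A.2 and Property 1, all eigenvalues of $\Sigma$ are of order $1/m$, and $\|\mathbf Z\|_*^2\lesssim m$. By Property 2, $\Sigma_n-\Sigma/2$ is positive semidefinite with probability tending to one.

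Let $\boldsymbol\alpha_0$ contain the coefficients of the approximating splines in Property 1. Then
$$(\Sigma_n+n^{-1}\mathbf Q_{\boldsymbol\lambda})(\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0)=v_1+\dots+v_5,$$
where
$$v_1=\frac1n\sum_i\{\mathbf Z_iY_i^*-E(\mathbf Z_iY_i^*\mid\mathcal A)\},\qquad v_2=\frac1n\sum_iE(\mathbf Z_iY_i^*\mid\mathcal A)-E\mathbf ZY,$$
$$v_3=E\mathbf Z(Y-\mathbf Z'\boldsymbol\alpha_0),\qquad v_4=(\Sigma-\Sigma_n)\boldsymbol\alpha_0,\qquad v_5=-n^{-1}\mathbf Q_{\boldsymbol\lambda}\boldsymbol\alpha_0.$$
Since $Y_i^*$ and $\mathbf Z'\boldsymbol\alpha_0$ are bounded, $E\|v_1\|_*^2+E\|v_4\|_*^2\lesssim m/n$. Further, $\|v_2\|_*=b_n$, and $\|v_3\|_*\lesssim m^{-s}$ by (2.1). Finally, $\|\boldsymbol\alpha_0\|_2\lesssim m^{1/2}$ gives $\|v_5\|_*\lesssim m\max_p\lambda_p/n$.

Multiplying the identity by $(\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0)'$ yields
$$\|\Sigma^{1/2}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0)\|_2\le2\sum_j\|v_j\|_*$$
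with probability tending to one. Property 1 and Assumption B complete the proof. □

*Proof of Theorem 1.* Let $\mathcal A$ be generated by $\mathbf T_1,\dots,\mathbf T_n$. Each bin count is a sum of independent variables in $[0,K]$, with total mean at least $cn/N$. By Chernoff's bound, all counts are at least $cn/(2N)$, except with probability at most $N\exp\{-cn/(8KN)\}\to0$. We work on this event, which belongs to $\mathcal A$.

Write $Y^*_{1i}=\psi_i(Y_i)$, where
$$\psi_i(y)=\sum_j\frac{n}{N\,n(T_{ij})}1_{\{T_{ij}<y\}}\in[0,2K/c].$$
In $\bar\psi=n^{-1}\sum_i\psi_i$, every bin has total weight exactly $1/N$. Hence $|\bar\psi(y)-y|\le1/N$ for all $y$. The pairs $(\mathbf W_i,Y_i)$ are independent of $\mathcal A$, so
$$b_n=\sup_f\big|E[f(\mathbf W)\{\bar\psi(Y)-Y\}\mid\mathcal A]\big|\le1/N,$$
and Lemma 1 applies. Likewise, the average of the $Y^*_{1i}$ has conditional bias at most $1/N$ and conditional variance $O(1/n)$.

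For $\tilde F$, all bin counts are at least of order $n^{2/3}$ with probability tending to one. On a bin, the conditional variance is at most $K$ divided by the count, and the conditional bias is at most the increment of $F$ over the bin. Integration gives the rate $n^{-1/3}$. □

### 7.3 Proof of Theorem 2

We need two lemmas. The first is a Hellinger bound of the type introduced for interval censoring by van de Geer [24]; see also [7]. We prove it because we need uniformity over $F$ and $G$. The second shows that $\Gamma$ is stable in its second argument.

Both use the following covering. Let $N=\lceil n^{1/2}\rceil$. For a distribution function $H$ on $(0,1]$, put $k_j=\lfloor NH(j/N)\rfloor$. For $t\in((j-1)/N,j/N]$ with $t<1$, set
$$H^-(t)=k_{j-1}/N,\qquad H^+(t)=(k_j+1)/N.$$
Set $H^\pm(0)=0$ and $H^\pm(1)=1$. Then $H^-\le H\le H^+$ and $\int(H^+-H^-)=2/N$, and at most $4^N$ pairs $(H^-,H^+)$ occur.

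Also, if $e\ge0$ and $e(0)=e(1)=0$, then
$$\int e(L)\,d\nu=\int e(R)\,d\nu=\int_0^1e(t)g(t)\,dt. \tag{7.1}$$

**Lemma 2.** *With $\delta_n$ as in Theorem 2, $\|\hat F-F\|_{L_1}=O_p(\delta_n)$.*

*Proof of Lemma 2.* Let $\rho^2(H)=\int\{H(I)^{1/2}-F(I)^{1/2}\}^2d\nu$. At each inspection time of a subject, $|H-F|$ is at most half the sum of $|H(I)-F(I)|$ over that subject's intervals. Therefore
$$c\|H-F\|_{L_1}\le\frac K2\int|H(I)-F(I)|\,d\nu\le K\rho(H),$$
and it suffices to bound $\rho(\hat F)$.

*The class $\mathcal G$.* Put $p^+(I)=H^+(R)-H^-(L)\ge H(I)$ and $\eta=2/(cN)$. By (7.1), $\int\{p^+(I)-H(I)\}\,d\nu\le\eta$. Thus the square roots of $p^+(I)$ and $H(I)$ are within $\eta^{1/2}$ in $L_2(\nu)$. If $\rho(H)\ge4\eta^{1/2}$, it follows that
$$E\{p^+(I)/F(I)\}^{1/2}\le1+\frac\eta2-\frac12(3\eta^{1/2})^2=1-4\eta.$$
By Markov's inequality, $\prod_ip^+(I_i)\ge\prod_iF(I_i)$ then has probability at most $e^{-4n\eta}$. This inequality between products holds for the pair that belongs to $\hat F$. Hence
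$$P\{\rho(\hat F)\ge4\eta^{1/2}\}\le4^Ne^{-4n\eta}\to0.$$

*The class $\mathcal G_b$.* Fix an integer $M\ge2$ and a distribution function $H$. Take as knots the multiples of $1/M$, together with both ends of each interval $((i-1)M^{-3},iM^{-3}]$ that contains a quantile $H^{-1}(j/M)$, $1\le j\le M$. This gives at most $3M$ cells $A_k$, of lengths $l_k\le1/M$. Call a cell exceptional if it contains one of these quantiles. The exceptional cells have total length at most $M^{-2}$, and every other cell has $H(A_k)<1/M$.

Let $w_k$ be the smallest multiple of $M^{-3}$ that is strictly larger than $H(A_k)$. Then $M^{-3}\le w_k$, $\sum_kw_k\le2$, and $w_k\le1/M$ for nonexceptional cells. Define
$$p^+(I)=\sum_{A_k\cap I\ne\emptyset}w_k,\qquad p^0(I)=\sum_{A_k\subset I}w_k,\qquad p^-(I)=\sum_{A_k\subset I}(w_k-M^{-3}).$$
Then $p^-(I)\le H(I)\le p^+(I)$, and the logarithm of the number of pairs $(p^-,p^+)$ is $O(M\log M)$. Also $(\sqrt{p^0}-\sqrt{p^-})^2\le3M^{-2}$.

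Intervals with an interior endpoint in an exceptional cell have $\nu$-measure $O(M^{-2})$. If $L$ and $R$ lie inside nonexceptional cells $A_k$ and $A_j$, then
$$(\sqrt{p^+}-\sqrt{p^0})^2\le\frac{2(w_k^2+w_j^2)}{w_k+\dots+w_j}.$$
For every fixed $k$, summing over nonexceptional $j\ge k$ gives
$$\sum_j\frac{l_jw_j^2}{w_k+\dots+w_j}\le M^{-2}\sum_{j\ge k}\frac{w_j}{w_k+\dots+w_j}\le M^{-2}\{1+\log(2M^3)\}. \tag{7.2}$$
The same bound holds with the roles of $k$ and $j$ reversed. The intervals with endpoints in $A_k$ and $A_j$ have $\nu$-measure at most $l_kl_j/c$. So intervals with two interior endpoints contribute $O(M^{-2}\log M)$ to $\int(\sqrt{p^+}-\sqrt{p^0})^2d\nu$. For $(0,R]$ and $(L,1]$, only one cell is cut, and (7.2) with $g\le1/c$ gives the same bound.

Hence $\int(\sqrt{p^+}-\sqrt{p^-})^2d\nu\lesssim M^{-2}\log M$, so that $\log\mathcal N(u)\lesssim u^{-1}\{\log(1/u)\}^{3/2}$ for small $u$. Property 3 gives $\rho(\hat F)=O_p\{n^{-1/3}(\log n)^{1/2}\}$. □

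**Lemma 3.** *For $G\in\mathcal G$, with probability tending to one,*
$$\sup_{\boldsymbol\psi\in[0,K/c]^n}|\Gamma(\boldsymbol\psi;\hat F)-\Gamma(\boldsymbol\psi;F)|\lesssim\|\hat F-F\|_{L_1}+n^{-1/2}.$$

*Proof of Lemma 3.* Let $u_{H,I}$ be the uniform density on $(H(L),H(R)]$. The substitution $y=H^{-1}(t)$ gives
$$\Gamma(\boldsymbol\psi;H)=\Big\|\frac1n\sum_i\psi_iu_{H,I_i}-H^{-1}\Big\|_{L_1}.$$
We have $\|H^{-1}-F^{-1}\|_{L_1}=\|H-F\|_{L_1}$. Two uniform densities are at $L_1$-distance $2(1-o/l)$, where $o$ is the length of the overlap of their supports and $l$ is the larger of the two lengths. Consequently
$$\|u_{H,I}-u_{F,I}\|_{L_1}\le2\phi(I),\qquad\phi(I)=\min\Big\{1,\frac{e(L)+e(R)}{F(I)}\Big\},$$
where $e=\max(|H^+-F|,|H^--F|)$. By (2.2) and (7.1),
$$E\phi(I)\le\frac2c\Big(\|H-F\|_{L_1}+\frac2N\Big).$$
There are at most $4^N$ functions $\phi$. Each takes values in $[0,1]$, so $E\exp\{\phi(I)\}\le\exp\{2E\phi(I)\}$. By Markov's inequality,
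$$\frac1n\sum_i\phi(I_i)\le2E\phi(I)+\frac{2N}n$$
holds for all of them, except with probability at most $4^Ne^{-2N}\to0$. Now take $H=\hat F$. □

*Proof of Theorem 2.* The unobserved vector $\mathbf Y^0=(Y_1^0,\dots,Y_n^0)$ from (4.1) lies in $[0,K/c]^n$. Put $V(y)=Y^01_{\{y\in I\}}/F(I)$. By Fubini's theorem, for $F$-almost every $y$, the interval $(T_j,T_{j+1}]$ containing $y$ has positive $F$-mass almost surely. For such $y$,
$$E\{V(y)\mid\mathbf T\}=\sum_j\frac{1_{\{T_j<y\}}}{g(T_j)},\qquad EV(y)=y.$$
Moreover,
$$\int EV(y)^2\,dF(y)\le(K/c)^2E\{1/F(I)\}\le(K/c)^2(K+1).$$
Thus $E\,\Gamma(\mathbf Y^0;F)\lesssim n^{-1/2}$. Since $\Gamma(\mathbf Y_2^*;\hat F)\le\Gamma(\mathbf Y^0;\hat F)$, Lemmas 2 and 3 give $\Gamma(\mathbf Y^*_2;F)=O_p(\delta_n)$.

Apply Lemma 1 with $\mathcal A$ generated by $I_1,\dots,I_n$. Given $\mathcal A$, the $Y^*_{2i}$ are constants and the $\mathbf W_i$ are independent. For $f$ as in that lemma, put $a(y)=E\{f(\mathbf W)\mid Y=y\}$. Assumption C gives $|a|\le C_3E|f(\mathbf W)|\le C_3$. By (2.2), $E\{f(\mathbf W_i)\mid\mathcal A\}=\int_{I_i}a\,dF/F(I_i)$. Hence
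$$\frac1n\sum_iE\{f(\mathbf W_i)Y^*_{2i}\mid\mathcal A\}-E\{f(\mathbf W)Y\}=\int a(y)\Big\{\frac1n\sum_i\frac{Y^*_{2i}1_{\{y\in I_i\}}}{F(I_i)}-y\Big\}dF(y).$$
It follows that $b_n\le C_3\Gamma(\mathbf Y_2^*;F)=O_p(\delta_n)$. □

### 7.4 Proof of Theorem 3, Parts 1 and 2

Since $\mu=1-\int_0^1F$, it suffices to treat $\mu$. Take $\theta=0$ for Part 1 and $\theta=1$ for Part 2.

We build $F$ from many small blocks. In each block, the probabilities of the short brackets are affine in a parameter $\xi$, while the mass of $F$ is not a polynomial in $\xi$. Moment matching, as in [13] and [3], then allows us to change the expected mass without being detected. We use this freedom sequentially to steer $F$ along either of two curves.

**Lemma 4.** *Let $|\xi|\le1$, $|\pi_1-1|\le1/4$ and $|\pi_2-2|\le1/4$. There are nonnegative $x_1,x_2,x_3,f_1,f_2$, continuous in $(\xi,\pi_1,\pi_2)$, such that*
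$$x_1+x_3=\pi_1,\qquad x_2+x_3=\pi_2, \tag{7.3}$$
$$x_1f_1=\theta,\qquad x_2f_2=2-\xi,\qquad x_3(f_1+f_2)=2+\xi. \tag{7.4}$$
*For a numerical constant $C_0$, the sum $S(\xi,\pi_1,\pi_2)=f_1+f_2$ lies in $[1,C_0]$ and is $C_0$-Lipschitz in $(\pi_1,\pi_2)$ for the maximum norm. Moreover,*
$$S(\xi,1,2)=\begin{cases}2+\max(\xi,0),&\theta=0,\\ \{5+\xi+(\xi^2+5)^{1/2}\}/2,&\theta=1.\end{cases}$$
*If $\theta=1$, then $x_1$ and $x_2$ are at least $1/C_0$.*

*Proof of Lemma 4.* Let $S$ be the larger root of
$$(S\pi_1-2-\xi)(S\pi_2-4)-\theta(S\pi_2-2-\xi)=0,$$
and put $S_0=\max\{(2+\xi)/\pi_1,\,4/\pi_2\}\ge1$. If $\theta=0$, then $S=S_0$. If $\theta=1$, the quadratic is negative at $S_0$, so $S>S_0$ is a simple root and is smooth in the parameters. In both cases $S$ is bounded and Lipschitz. Set
$$x_3=\frac{2+\xi}S,\quad x_1=\pi_1-x_3,\quad x_2=\pi_2-x_3,\quad f_1=\frac{S\pi_2-4}{x_2},\quad f_2=\frac{2-\xi}{x_2}.$$
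These are nonnegative, with $x_2\ge1/2$. Since $Sx_2=S\pi_2-2-\xi$, we obtain $f_1+f_2=S$ and (7.4). The formulas for $S(\xi,1,2)$ follow by solving the quadratic. The last assertion follows from (7.4) and $f_1,f_2\le C_0$. □

*Proof of Theorem 3, Parts 1 and 2.* An integer $k$ and a number $r=r_n\to0$ are chosen in Step 6. Take $\Pi_\pm$ from Property 4 for the function $S(\cdot,1,2)$, and write
$$\int S(\xi,1,2)\,d\Pi_\pm=\bar S\pm3\gamma.$$
This function is not a polynomial and has oscillation one, so $0<\gamma\le1$. For $\theta=0$ we have $\gamma\asymp1/k$.

Let $\ell=\lfloor(200C_0r)^{-1/2}\rfloor$, let $N$ be the largest multiple of $2\ell$ not exceeding $1/(4C_0r)$, and let $\epsilon=1/(2400N)$. Thus $\ell\asymp r^{-1/2}$ and $N\asymp1/r$.

**Step 1: two target curves.** For $0\le j\le2N$, define the $4\ell$-periodic sequence $D_j$ by
$$D_j=\frac{\gamma r}2\min(j,2\ell-j),\qquad D_{2\ell+j}=-\frac{\gamma r}4\min(j,2\ell-j),\qquad0\le j\le2\ell.$$
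Put $\kappa_j=100$ if $D_j\ge0$ and $\kappa_j=200$ otherwise. The sum of $\kappa_jD_j$ over a period is zero, and
$$0\le\sum_{i<j}\kappa_iD_i\le50\gamma r\ell^2\le\frac\gamma{4C_0},\qquad\sum_{j=0}^{2N}D_j=\frac{N\gamma r\ell}8. \tag{7.5}$$
For $h\in\{0,1\}$, the target values are
$$\Phi_j^h=\frac13+\frac{r\bar Sj}2+hD_j.$$
For large $n$ they lie in $[1/4,3/4]$. The two curves agree at $j=0$ and $j=2N$.

**Step 2: weights for the inspections.** Let $\pi_0^0=\pi^0_{2N+1}=0$. For $1\le j\le2N$, let $\pi_j^0=1$ for odd $j$ and $\pi_j^0=2$ for even $j$. Put
$$\pi_j^1=\pi_j^0-\sum_{i<j}\kappa_iD_i,$$
which also vanishes at $j=0$ and $j=2N+1$. With $\sigma_j=\pi^0_{j+1}-\pi_j^0\in[-2,2]$, define
$$a_j=(1-\Phi_j^1)\kappa_j+\sigma_j,\qquad b_j=\Phi_j^1\kappa_j-\sigma_j,$$
$$u_j^h=\Phi_j^{1-h}a_j,\qquad v_j^h=(1-\Phi_j^{1-h})b_j.$$
Then $5\le u_j^h,v_j^h\le200$, and
$$u_j^h-v_j^h=\sigma_j-h\kappa_jD_j=\pi^h_{j+1}-\pi_j^h. \tag{7.6}$$
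Furthermore,
$$u_j^h\Phi_j^h\quad\text{and}\quad v_j^h(1-\Phi_j^h)\quad\text{do not depend on }h. \tag{7.7}$$

**Step 3: the pair $(F,G)$.** Fix $h$ and $\boldsymbol\xi\in[-1,1]^N$. Divide $(1/4,3/4)$ into *windows* $0,\dots,2N$ of common length $\omega$, where windows $j-1$ and $j$ are separated by *gap* $j$. The gaps are single points if $\theta=0$, and intervals of length $\omega$ if $\theta=1$. In both cases $1/(10N)\le\omega\le1/(4N)$.

Block $i$, for $1\le i\le N$, consists of gaps $2i-1$ and $2i$. Apply Lemma 4 to $(\xi_i,\pi^h_{2i-1},\pi^h_{2i})$, which is allowed by (7.5). Let $F$ put masses $rf_1$ and $rf_2$ uniformly on these two gaps. Let it put mass $1/3$ uniformly on $(0,1/4]$, and the remaining mass uniformly on $[3/4,1]$. On window $j$, the function $F$ has a constant value $F_j\in[1/3,7/12]$. If $\theta=1$, then $F$ has a density bounded by $3$.

With $x_1,x_2,x_3$ taken from block $i$, set
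$$t_{2i-2,2i-1}=x_1,\qquad t_{2i-1,2i}=x_2,\qquad t_{2i-2,2i}=x_3,$$
and let all other off-diagonal $t_{jj'}$ be zero. By (7.3), the pairs of windows that enclose gap $j$ have total weight $\pi_j^h$. Together with (7.6), this gives
$$\sum_{j'>j}t_{jj'}-\sum_{j'<j}t_{j'j}=u_j^h-v_j^h.$$
Set $t_{jj}=u_j^h-\sum_{j'>j}t_{jj'}\ge5-9/4>0$. The matrix $(t_{jj'})$ then has row sums $u_j^h$ and column sums $v_j^h$.

The law $G$ is as follows. With probability $\epsilon t_{jj'}$, the first inspection is uniform on the left half of window $j$, and the last is uniform on the right half of window $j'$. If $\theta=1$ and $j'=j+1$, a third inspection is uniform on the gap between them. These cases have total probability at most $200(2N+1)\epsilon\le1/4$. With the remaining probability the subject is called *outer*, and has one uniform inspection in $(0,1/4)$ and one in $(3/4,1)$. All uniform variables are independent.

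Since $\epsilon\asymp\omega$, the intensity lies between two positive numerical constants. On the gaps, for $\theta=1$, this uses the last assertion of Lemma 4. So $G\in\mathcal G(2+\theta,c_0)$ for small $c_0$, and there are exactly two inspections if $\theta=0$.

The bracket of a subject who is not outer falls in one of the following categories.

- It is $(0,T]$ with $T$ in window $j$. This has probability $\epsilon u_j^hF_j$.
- It is $(T,1]$ with $T$ in window $j$. This has probability $\epsilon v_j^h(1-F_j)$.
- $Y$ lies between the first and the last inspection, and these enclose the first gap only, the second gap only, or both gaps of block $i$. By (7.4), the three probabilities are
$$\epsilon r\theta,\qquad\epsilon r(2-\xi_i),\qquad\epsilon r(2+\xi_i). \tag{7.8}$$

Given its category, the bracket has a law that depends on neither $h$ nor $\boldsymbol\xi$, because $F$ is constant on windows and uniform on gaps. Let $P^h_{\boldsymbol\xi}$ denote the law of one bracket.

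**Step 4: the priors.** Put $e_j=F_j-\Phi_j^h$ and $z_i=e_{2i}$. Then $z_0=0$, and $z_i$ is a function of $\xi_1,\dots,\xi_i$. Under prior $h$, draw $\xi_1,\dots,\xi_N$ in turn, taking $\xi_i$ from $\Pi_-$ if $z_{i-1}>0$ and from $\Pi_+$ otherwise. The increment
$$z_i-z_{i-1}=r\{S(\xi_i,\pi^h_{2i-1},\pi^h_{2i})-\bar S\}-h(D_{2i}-D_{2i-2})$$
is bounded in absolute value by $b=2C_0r$. By Lemma 4 and (7.5), its mean under $\Pi_\pm$ is within $5\gamma r/4$ of $\pm3\gamma r$. So there is a drift of at least $\gamma r$ towards zero.

We use an exponential drift argument, as in [8]. Let $\zeta=\gamma r/(4b^2)$ and $V_i=\cosh(\zeta z_i)$. Taylor's formula, $\zeta b\le1/8$ and $|\sinh|\ge\cosh-1$ give
$$E(V_i\mid\xi_1,\dots,\xi_{i-1})\le V_{i-1}-\zeta\gamma r(V_{i-1}-1)+\zeta^2b^2V_{i-1}=\Big(1-\frac34\zeta\gamma r\Big)V_{i-1}+\zeta\gamma r.$$
By induction $EV_i\le4/3$, so $Ez_i^2\le\zeta^{-2}$. Since $|e_{2i+1}-z_i|\lesssim r$, we conclude that under either prior
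$$\max_jEe_j^2\lesssim r^2/\gamma^2. \tag{7.9}$$

The integral $\int_0^1F$ is a constant plus $\sum_j\omega_jF_j$, where $\omega_j\ge0$, $\sum_j\omega_j\le1$, and $\omega_j=(1+\theta)\omega$ for $0<j<2N$. Let $\mu^h$ be the value of $\mu$ obtained by replacing each $F_j$ by $\Phi_j^h$. By (7.9) and (7.5),
$$E(\mu-\mu^h)^2\lesssim r^2/\gamma^2,\qquad\mu^0-\mu^1\ge\frac{\gamma r\ell}{80}\gtrsim\gamma r^{1/2}. \tag{7.10}$$

**Step 5: the laws of the data are close.** Define a law $Q_{\boldsymbol\xi}$ by modifying $P^h_{\boldsymbol\xi}$ as follows. In the first two kinds of categories, replace $F_j$ by $\Phi_j^h$. Keep (7.8). Give the remaining probability to the outer subjects, and compute the conditional law of their bracket with $F_{2N}$ replaced by $\Phi^0_{2N}=\Phi^1_{2N}$. By (7.7), $Q_{\boldsymbol\xi}$ does not depend on $h$. The probability it gives to the outer subjects is at least $1/2$ and does not depend on $\boldsymbol\xi$.

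The likelihood ratio $dP^h_{\boldsymbol\xi}/dQ_{\boldsymbol\xi}$ is $1+O(|e_j|)$ on the two categories of window $j$, and it is $1$ on the categories (7.8). On the outer subjects it is
$$1+O\Big(\epsilon\sum_j|e_j|+|e_{2N}|\Big),$$
because both $1-\Phi^0_{2N}$ and $\Phi^0_{2N}-1/3=r\bar SN$ are bounded away from zero. By (7.9),
$$E\chi^2(P^h_{\boldsymbol\xi},Q_{\boldsymbol\xi})\lesssim r^2/\gamma^2.$$
Let $\mathbb P^h$ and $\mathbb Q^h$ be the mixtures of the $n$-fold products of $P^h_{\boldsymbol\xi}$ and $Q_{\boldsymbol\xi}$ under prior $h$. The inequality $\mathrm{TV}(P^n,Q^n)\le\{n\chi^2(P,Q)\}^{1/2}$ and convexity give
$$\mathrm{TV}(\mathbb P^h,\mathbb Q^h)\lesssim n^{1/2}r/\gamma. \tag{7.11}$$

Count the outer subjects as one further category. Under $Q_{\boldsymbol\xi}^n$, the probability of a given sequence of categories is a constant times
$$\prod_{i=1}^N(2-\xi_i)^{n_i}(2+\xi_i)^{n_i'},$$
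where $n_i$ and $n_i'$ are the counts of the last two categories in (7.8). Suppose that $n_i+n_i'\le k$ for all $i$. Integrate out $\xi_N$, then $\xi_{N-1}$, and so on. Each factor has the same integral under $\Pi_+$ and $\Pi_-$, so the result is the same under both priors. Thus $\mathbb Q^0$ and $\mathbb Q^1$ coincide on this event. Each $n_i+n_i'$ is binomial with parameters $n$ and $4\epsilon r$, and $\epsilon\lesssim r$. Therefore, for a numerical constant $C$,
$$\mathrm{TV}(\mathbb Q^0,\mathbb Q^1)\le N\frac{(Cnr^2)^{k+1}}{(k+1)!}. \tag{7.12}$$

**Step 6: choice of $k$ and $r$.** For Part 1, take $k=2\lceil\log n\rceil$ and $r=a\gamma n^{-1/2}$, with a small numerical constant $a$. Then (7.11) is at most $1/8$ and (7.12) tends to zero. In (7.10), the fluctuation is $O(n^{-1/2})$. The separation is at least of order
$$\gamma^{3/2}n^{-1/4}\asymp n^{-1/4}(\log n)^{-3/2}.$$

For Part 2, take $r=n^{-1/2-2\delta}$ and a fixed $k>1/(8\delta)$, so that $\gamma$ is a positive constant. Then (7.11) tends to zero, and (7.12) is $O(n^{1/2+2\delta-4\delta(k+1)})=o(1)$. The fluctuation is $O(r)$, and the separation is at least of order $r^{1/2}=n^{-1/4-\delta}$.

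In both cases, Property 5 completes the proof. □

### 7.5 Proof of Theorem 3, Part 3

Let $N=\lceil n^{1/3}\rceil$ and $k=2\lceil\log n\rceil$, and take $\Pi_\pm$ and $\gamma\asymp1/k$ as above, with $\theta=0$. Outside $[1/4,3/4)$, put $F(t)=t$. With probability $1/2$, a subject has a single inspection, uniform on that outer set.

Divide $[1/4,3/4)$ into $N$ equal cells with midpoints $p_i$. Split each cell into a left window of length $1/(3N)$ and a right window of length $1/(6N)$, both closed on the left. For $\boldsymbol\xi\in[-1,1]^N$, put $x_i=\xi_i/(4N)$. Let $F$ equal $p_i-\max(x_i,0)$ on the left window and $p_i+\max(x_i,0)$ on the right window. This is a distribution function, and
$$\mu=\frac12+\frac1{24N^2}\sum_{i=1}^N\max(\xi_i,0). \tag{7.13}$$

A subject is assigned to cell $i$ with probability $1/(2N)$. Write $p=p_i$ and $x=x_i$. Inspections are independent and uniform within windows. If $x\ge0$, there is one inspection, in either window with probability $1/2$. If $x<0$, there is one in the left window only, one in the right window only, or one in each, with respective probabilities
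$$\frac{1-p+x}{2(1-p)},\qquad\frac{p+x}{2p},\qquad\frac{|x|}{2p(1-p)}.$$
These sum to one. For large $n$, the intensity lies between two positive numerical constants, and the intensity of successive pairs is at most $6$. So $G\in\mathcal G_b(2,c_0)$ for small $c_0$.

For either sign of $x$, a subject in cell $i$ has bracket $(0,T]$ or $(T,1]$. With $T$ in the left window, the two probabilities are $(p-x)/2$ and $(1-p+x)/2$. With $T$ in the right window, they are $(p+x)/2$ and $(1-p-x)/2$. Relative to the law at $x=0$, the bracket thus has density $1+x\tau$. Under that law, $\tau$ has mean zero and variance $1/\{p(1-p)\}\le16/3$.

Let the $\xi_i$ be independent, with law $\Pi_+$ under one prior and $\Pi_-$ under the other. Condition on the assignment of subjects to cells, whose law does not depend on $\boldsymbol\xi$, and let $n_i$ be the count in cell $i$. Expand $\prod_{l\le n_i}(1+x\tau_l)$ into orthogonal products of the $\tau_l$. The terms of degree at most $k$ agree under the two priors. So the squared $L_2$-distance between the two mixture densities in cell $i$ is at most
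$$4\sum_{j>k}\binom{n_i}j(3N^2)^{-j}.$$
Since $E\binom{n_i}j\le\{n/(2N)\}^j/j!$, its expectation is at most $4\sum_{j>k}6^{-j}/j!\le1/k!$. The cells are conditionally independent, so the total variation distance between the two laws of the data is at most $N(k!)^{-1/2}\to0$.

By (7.13), the prior means of $\mu$ differ by $\gamma/(4N)\asymp n^{-1/3}/\log n$, and the prior standard deviations are $O(N^{-3/2})$. Property 5 completes the proof. □

### 7.6 Proof of Theorem 4

It suffices to prove each term of the bounds separately.

*The term $n^{-s/(2s+1)}$.* Take a single uniform inspection. Let $Y$ have conditional density
$$1+12X_pb(U_p)(y-1/2)$$
on $(0,1]$, where $\|b\|_\infty\le1/18$. Its mean is $1/2+X_pb(U_p)$. Its values lie in $[2/3,4/3]$, so Assumption C holds. Even if $Y$ is observed, the Kullback–Leibler divergence per subject between two choices $b$ and $b'$ is $O(\|b-b'\|_{L_2}^2)$. The standard packing of a Hölder ball ([22], Section 2.6.1) therefore gives the lower bound $n^{-s/(2s+1)}$.

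*The other terms, for $p=1$.* Take $Y$ independent of $\mathbf W$. Then $\beta_1\equiv\mu$, the other coefficients vanish, and Theorem 3 applies.

*The other terms, for $p\ge2$.* Let $(Y',\mathbf T')$ follow one of the laws constructed for Theorem 3, independently of $\mathbf W$. Denote its mean by $\mu'$ and its bracket by $I'$. Given $\mathbf W$, put $Y=(2+Y')/3$ with probability $1/2+X_p/4$, and otherwise let $Y$ be uniform on $(0,1/3]$. Then (2.1) holds with
$$\beta_1\equiv\frac5{12}+\frac{\mu'}6,\qquad\beta_p\equiv\frac18+\frac{\mu'}{12},$$
and all other coefficients zero. Assumption C holds with constant $3$. If $Y'$ has a density bounded by $3$, the conditional densities of $Y$ are bounded by $7$.

With probability $1/2$, inspect once, uniformly on $(0,1/3)$. Otherwise inspect at a uniform time in $(1/3,2/3)$ and at the times $(2+T_j')/3$. This adds one inspection and changes the intensity bounds only by numerical factors.

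The bracket of $Y$ is a function of $I'$, $\mathbf W$ and independent variables with known laws. Indeed, the inspection in $(1/3,2/3)$ hides $\mathbf T'$ whenever $Y\le1/3$. Any estimator $\hat\beta_p$ thus yields the randomized estimator $12\int_0^1\hat\beta_p-3/2$ of $\mu'$, based on $I_1',\dots,I_n'$. Its error is at most $12\|\hat\beta_p-\beta_p\|_{L_2}$. The bounds proved in Sections 7.4 and 7.5 now give the result. □
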